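# The Price of an Unknown Noise Level for Benign Overfitting in Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient training can fit noisy labels exactly and still predict well. For sparse linear regression, Zhou and Ge showed that the parametrization $\beta=v+\lambda(w^{\odot2}-u^{\odot2})$ does so within polylogarithmic factors of the optimal test loss, provided that $\lambda$ is set using the noise level $\sigma$. We determine the cost of not knowing $\sigma$ for gradient flow on every parametrization that gives each coordinate its own parameters. If $\sigma$ is known only up to a factor $R\le\mathrm{poly}(d)$, the best test loss of the resulting interpolator is, up to constants,
$$\sigma^2\min_{k\ge1}\Big(R^{2/k}\,\frac{s\ln d}{n}+\frac{2^k}{k}\,\frac nd\Big).$$
At $n=\sqrt{sd}$, a polynomial range therefore costs a factor $\exp((1+o(1))\sqrt{2\ln2\ln R})$, which exceeds every power of $\ln d$. Over a quasi-polynomial range, no such model improves on the logarithmic rate of the minimum $\ell_1$ norm interpolator. The matching upper bound comes from replacing the linear term $v$ by a term of fractional degree.

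## 1 Introduction

An interpolator has zero training loss, and its overfitting is called *benign* when its test loss is also small. A basic setting in which to study this is
$$y=\beta^{*\top}x+\xi,\qquad x\sim N(0,I_d),\quad \xi\sim N(0,\sigma^2),$$
with an $s$-sparse target and $n\ll d$ samples. The benchmark for interpolators (Muthukumar et al., 2020) is a test loss $\|\beta-\beta^*\|_2^2$ of order $\sigma^2\varepsilon_0$, where
$$\varepsilon_0=\frac{s\ln d}{n}+\frac nd .$$
The first term pays for learning the signal and the second for memorizing the noise.

Zhou and Ge (2023) showed that *implicit regularization* comes close to this benchmark. For $\widetilde\Omega(s^4)\le n\le\widetilde O(\sqrt d)$, gradient descent on $\beta=v+\lambda(w^{\odot2}-u^{\odot2})$ finds an interpolator with test loss $O(\sigma^2s\ln^5(d)/n)$. The quadratic term learns the signal and the linear term absorbs the noise. To keep these roles apart, they take $\lambda$ proportional to $1/\sigma$.

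Explicit procedures do not need $\sigma$. One can run the square-root Lasso (Belloni et al., 2011) and then interpolate its residual with minimum $\ell_2$ norm, following the hybrid scheme of Muthukumar et al. This attains $O(\sigma^2\varepsilon_0)$ at every noise level. We ask whether more depth, other skip connections or another initialization can give gradient training the same property.

### 1.1 Our Result and Technique

Call a model *coordinatewise* if each $\beta_j$ is a smooth function of its own block of parameters. We answer the question for this whole class.

**Theorem 1 (Informal).** *Let $s\ln^4d\le n\le d^{2/3}$. Suppose that one coordinatewise model, trained to interpolation by gradient flow, must handle every $\sigma\in[1/R,1]$. For $R\le\mathrm{poly}(d)$, the best possible guarantee is*
$$\|\beta-\beta^*\|_2^2\asymp\sigma^2\min_{k\ge1}\Big(R^{2/k}\,\frac{s\ln d}{n}+\frac{2^k}{k}\,\frac nd\Big).$$
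*For $R\ge\exp(9\ln d\ln n)$, no guarantee of smaller order than $\sigma^2/\ln d$ is possible.*

The formal statements are Theorems 5 and 6 and Corollary 7. In particular, no coordinatewise model has the guarantee of Zhou and Ge simultaneously for all $\sigma\in[d^{-0.01},1]$ when $s=O(1)$ and $n=\sqrt d$. This is the scaling of their experiments. When $n$ is polynomially far from $\sqrt{sd}$, on the other hand, a polynomial range of noise levels costs only a constant factor.

The lower bound rests on the fact that every iterate is a coordinatewise monotone function of $X^\top\nu$ for some dual vector $\nu$. Learning the signal confines $\|\nu\|$ to a window that does not depend on $\sigma$. The amount of noise absorbed must then grow by a factor $R$ across this window. We prove an inequality between Gaussians of different variances which shows that such growth forces a large test loss. Power functions are extremal for this inequality up to constants, and this suggests the optimal model.

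### 1.2 Related Works

**Implicit regularization of reparametrized models.** Gradient flow on diagonal networks is a mirror flow (Woodworth et al., 2020), and the same holds for all commuting parametrizations (Li et al., 2022). Amid and Warmuth (2020) realize mirror flows by reparametrization. Lemma 2 and our construction of an activation from a prescribed link are instances of these ideas. The split into a signal branch and a noise branch is due to Zhou and Ge (2023).

**Min-$\ell_p$-norm interpolators.** The $\ell_1$ interpolator has test loss of order $\sigma^2/\ln(d/n)$ (Chatterji and Long, 2022; Wang et al., 2022). Donhauser et al. (2022) obtain polynomial rates for $1<p<2$. Their upper bound balances a factor $d^{2(p-1)}$ against a factor $e^{O(1/(p-1))}$. It is the closest precedent for our formula, and our noise branch borrows their geometry with $p=1+1/k$. Their lower bound concerns only this family and does not contain the exponential factor. Kur and Bizeul (2026), Barzilai and Shamir (2026) and Adamczak et al. (2026) give upper bounds beyond Gaussian data.

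**Lower bounds for classes of regularizers.** Varma and Hassibi (2025) optimize over separable convex interpolators when $n/d$ is constant and the prior and noise level are fixed. Zhang et al. (2017) give lower bounds for separable penalties on a specially constructed design. Bellec (2018) isolates a noise barrier and a large signal bias for norm penalties, which are analogous to our two terms. Liu (2026) shows that one regularizer cannot reproduce a Bayes denoiser at two noise levels for a nondegenerate compactly supported prior. We know of no earlier bound on the cost of an unknown noise level over a class of implicit biases.

## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm. The constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ are universal unless indicated. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$, uniformly in all other quantities. We put $Z=2\sqrt{\ln d}$, and $\bar x=x/\|x\|$ for a vector $x$.

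**Target function and data.** The matrix $X\in\mathbb R^{n\times d}$ has independent $N(0,1)$ entries and columns $X_j$. The labels are $y=X\beta^*+\xi$, with $\xi\sim N(0,\sigma^2I_n)$ independent of $X$. The target has at most $s$ nonzero entries and $\|\beta^*\|_\infty\le1$.

**Assumption 1.** *The dimension $d$ is sufficiently large, $s\ge1$, and $s\ln^4d\le n\le d^{2/3}$.*

This assumption is in force throughout.

**Learner model, loss and algorithm.** A coordinatewise model sets $\beta_j=f_j(\theta_j)$, where the $\theta_j$ are disjoint finite-dimensional blocks and each $f_j$ is $C^2$. The functions and initial values may differ between coordinates. They may depend on $n,d,s,R$, but not on the data. We run gradient flow on $\|X\beta-y\|^2/(2n)$.

A *link* is a continuous nondecreasing map $\mathbb R\to[-\infty,\infty]$ that is finite at $0$. Given links $\psi_1,\dots,\psi_d$, write $\psi(x)=(\psi_j(x_j))_j$.

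**Lemma 2.** *Every coordinatewise model has links, independent of the data, such that at all times*
$$\beta(t)=\psi(X^\top\nu(t)),\qquad \dot\nu=(y-X\beta)/n,\qquad \nu(0)=0 .$$

**Properties of the input data.** Let $g=X^\top\bar\xi$ and $Y=(I-\bar\xi\bar\xi^\top)X$. Given $\xi$, the vector $g$ is standard Gaussian, and $Y$ is an independent standard Gaussian matrix with columns in $\xi^\perp$. Let $N=2\lfloor cn/\ln d\rfloor\ge2s$, with $c$ small.

Standard Gaussian tail bounds and a union bound over supports (Vershynin, 2018) give, w.h.p.,
$$
\begin{gathered}
\tfrac12\sigma\sqrt n\le\|\xi\|\le2\sigma\sqrt n,\qquad \|X\|\le2\sqrt d,\qquad\|g\|_\infty\le Z,\\
\tfrac12\sqrt n\,\|H\|\le\|YH\|\le\|XH\|\le2\sqrt n\,\|H\|\quad\text{for all $N$-sparse }H .
\end{gathered}\tag{1}
$$
We also need two uniform estimates. They are proved, together with Lemma 2, in Appendix A.

**Lemma 3.** *Fix a $1$-Lipschitz function $G:\mathbb R^d\to\mathbb R$. With probability at least $1-d^{-20}$, every unit vector $p$ satisfies*
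$$|G(X^\top p)-G(g)|\lesssim\sqrt n\,(\|p-\bar\xi\|+1/d).$$

**Lemma 4.** *Fix monotone functions $f_1,\dots,f_d:\mathbb R\to[0,1]$. With probability at least $1-d^{-10}$, the following holds for all unit $p$ and all $z$ with $\|z-X^\top p\|_\infty\le1/Z$. Put $U=\sum_jf_j(z_j)$, $V=\sum_j\mathbb Ef_j(g_j)$ and $W=(n\|p-\bar\xi\|^2+\ln d)\ln d$. Then*
$$U\lesssim V+W\qquad\text{and}\qquad V\lesssim U+W.$$

## 3 Main Result

For $R\ge1$ and an integer $k\ge1$, define
$$A_k=R^{2/k}\,\frac{s\ln d}n,\qquad B_k=\frac{2^k}k\,\frac nd .$$
Let $c_0>0$ be a sufficiently small universal constant.

**Theorem 5 (Lower bound).** *There is a universal $c>0$ with the following property. Let $\varepsilon$ be any of these quantities:*

- *(a) $c\,\varepsilon_0$;*
- *(b) $c\min\{A_k,B_k\}$, where $1\le k\le c_0\ln d$;*
- *(c) $c\min\{A_k,1/\ln d\}$, where $k=\lceil16\ln d\rceil$.*

*For any links $\psi_1,\dots,\psi_d$, there are a target $\beta^*\in\{0,\pm1\}^d$ with $s$ nonzero entries and a level $\sigma\in[1/R,1]$ such that, with probability at least $0.99$, every finite vector $\beta=\psi(X^\top\nu)$, $\nu\in\mathbb R^n$, satisfies*
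$$\|\beta-\beta^*\|^2+\frac1n\|X\beta-y\|^2\ge\varepsilon\sigma^2. \tag{2}$$

By Lemma 2, inequality (2) holds along the whole trajectory. Any interpolating limit therefore has test loss at least $\varepsilon\sigma^2$.

The theorem also covers the interpolator minimizing $\sum_jq_j(\beta_j)$, where the $q_j:\mathbb R\to\mathbb R$ are strictly convex and attain their minima. Its optimality conditions have the required form with $\psi_j=(\partial q_j)^{-1}$.

For the upper bound, let $k$ be odd, let $\mu_p=\mathbb E|g_1|^p$, and set
$$\kappa=\frac{\sqrt n}{4Rd\mu_{k+1}},\qquad \psi^{(0)}(x)=\kappa(x+x^k),\qquad \Phi(x)=\int_0^x\sqrt{(\psi^{(0)})'},\qquad h_k=\psi^{(0)}\circ\Phi^{-1}.$$
The activation $h_k$ is smooth and odd, and it grows like $|v|^{2k/(k+1)}$. Our model is
$$\beta_j=h_k(v_j)+\lambda(w_j^2-u_j^2),\qquad v_j(0)=0,\quad w_j(0)=u_j(0)=\alpha, \tag{3}$$
with parameters determined by
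$$\tau_k=16ZR^{1/k},\qquad\lambda=\frac{\ln(d/\kappa)}{2\tau_k},\qquad 8\lambda^2\alpha^2\cosh(4\lambda\tau_k)=\frac\kappa d .$$
The activation $h_1$ is linear, so $k=1$ is the architecture of Zhou and Ge up to the scaling of $v$.

**Theorem 6 (Upper bound).** *Let $k\le c_0\ln d$ be odd, and suppose $A_k\le c/\ln^2d$ for a small universal $c$. For every target and every $\sigma\in[1/R,1]$, with probability at least $0.99$, gradient flow on (3) converges to an interpolator with*
$$\|\beta-\beta^*\|^2\lesssim\sigma^2(A_k+B_k).$$

Let $\varepsilon^*(R)$ be the infimum of those $\varepsilon$ for which some coordinatewise model has the following guarantee: for each target and each $\sigma\in[1/R,1]$, with probability at least $1/2$, it converges to an interpolator with test loss at most $\varepsilon\sigma^2$.

**Corollary 7 (Price of an unknown noise level).** *Fix $K,\gamma>0$ and let $d$ be large in terms of them. For $1\le R\le d^K$,*
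$$\varepsilon^*(R)\asymp_K\min_{k\ge1}(A_k+B_k).$$
*Moreover:*

1. *If $R=d^K$ and $n$ is within a polylogarithmic factor of $\sqrt{sd}$, then $\varepsilon^*(R)=\varepsilon_0\exp\big((1+o(1))\sqrt{2\ln2\ln R}\big)$.*
2. *If $R\le d^K$ and $n/\sqrt{sd}\notin[d^{-\gamma},d^\gamma]$, then $\varepsilon^*(R)\asymp_{K,\gamma}\varepsilon_0$.*
3. *If $R\ge\exp(9\ln d\ln n)$, then $\varepsilon^*(R)\gtrsim1/\ln d$.*

## 4 Intuitions for the Trade-off

This section is heuristic and is not used in the proofs. Suppose all links equal one odd function $\psi$, and put $\tau=\psi^{-1}(1/2)$. An accurate interpolator has $\nu\approx a\bar\xi$ for some scale $a$, so its non-signal entries resemble $\psi(ag_j)$.

**Learning the signal.** The non-signal entries of $X^\top\nu$ must stay below $\tau$, which requires $a\lesssim\tau/\sqrt{\ln d}$. The signal entries must exceed $\tau$. Achieving this tilts $\nu$ away from $\xi$, at a cost in test loss of $\sigma^2s(\tau/a)^2/n$. If $a$ varies by a factor $M$ over the range of noise levels, the worst cost is $\sigma^2M^2s\ln(d)/n$.

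**Memorizing the noise.** Interpolation requires $d\,\mathbb E[g_1\psi(ag_1)]\approx\sigma\sqrt n$, and it costs $d\,\mathbb E\psi(ag_1)^2$. A linear link has the least cost, $\sigma^2n/d$, but it forces $M=R$. The link $x^k$ reduces $M$ to $R^{1/k}$. In exchange, it concentrates the noise on fewer coordinates and multiplies the cost by $\mu_{2k}/\mu_{k+1}^2\asymp2^k/k$.

These two costs are $\sigma^2A_k$ and $\sigma^2B_k$. The lower bound must show that irregular links, or different links on different coordinates, cannot improve the balance.

## 5 Proof Sketch

### 5.1 Step 1: One Noise Level

Given links, define
$$\tau_j^\pm=\inf\{x\in\mathbb R:\pm\psi_j(\pm x)\ge1/2\}.$$
By continuity at $0$, the threshold $\max(\tau_j^+,\tau_j^-)$ lies in $(0,\infty]$. Let $S$ index the $s$ largest thresholds, and let $\tau$ be the smallest of these. For $j\in S$, let $\beta_j^*$ be the sign attaining the maximum. Set $\beta^*_j=0$ elsewhere. This is our hard target.

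Write $\Delta_j=\psi_j-\beta_j^*$ and $\Delta(x)=\psi(x)-\beta^*$. By construction,
$$\|\Delta(x)\|<\tfrac12\quad\Longrightarrow\quad |x_j|\ge\tau\ \text{ for }j\in S,\qquad|x_j|\le\tau\ \text{ for }j\notin S. \tag{4}$$

Call $\sigma$ *$\varepsilon$-reachable* if, with probability greater than $0.01$, some $\nu$ violates (2). Reachability has deterministic consequences for the links.

**Lemma 8 (One noise level).** *Let $\sigma,\eta\in(0,1]$ and $\varepsilon\le c_1\eta/\ln d$, where $c_1$ is a small universal constant. Put $b=\sigma/\sqrt{n\ln d}$. If $\sigma$ is $\varepsilon$-reachable, then $\varepsilon\gtrsim\varepsilon_0$, and there is a number $a>0$ such that*

- *(i) $\sqrt{\ln d}\lesssim\tau/a\lesssim\sqrt{n\varepsilon/s}$;*
- *(ii) $\sum_j\mathbb E\min\{\Delta_j(ag_j)^2,b^2\}\lesssim\varepsilon\sigma^2$;*
- *(iii) $\sum_j\mathbb E\big[|g_j|\min\{|\Delta_j(ag_j)|,\eta b\}\big]\gtrsim\sigma\sqrt n$.*

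The main point of the proof, in Appendix B, is that $\|\bar\nu-\bar\xi\|\lesssim\sqrt\varepsilon$, however steep the links are.

### 5.2 Step 2: Comparing Noise Levels

If $\varepsilon\ll A_k$, part (i) confines all the scales $a$ to a window of ratio much less than $R^{1/k}$. There is then a level below which $a$ shrinks no faster than $\sigma^{1/k}$. We compare (iii) at this level with (ii) at the levels below it, using the following inequality.

**Lemma 9.** *Let $k\ge1$, and let $f\ge0$ be measurable with $\mathbb Ef(\rho g_1)^2\le\rho^{2k}$ for all $\rho\in[1/2,1]$. Then*
$$\mathbb E\big[|g_1|f(g_1)\big]\lesssim\sqrt{k\,2^{-k}}.$$

The function $|x|^k/\sqrt{\mu_{2k}}$ shows that this is sharp. Appendix C proves the lemma and deduces Theorem 5.

### 5.3 Step 3: Attaining the Bound

For model (3), we choose $a$ so that $\psi(ag)$ nearly interpolates the pure noise. We then move the labels continuously to $y$ and follow the dual solution. While this solution stays near $a\bar\xi$, only a sparse set of coordinates can move far. Restricted isometry controls those coordinates, and monotonicity controls the rest. The resulting estimate keeps the solution near $a\bar\xi$ along the whole path. Appendix D gives the details.

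## 6 Conclusion

The dependence of $\lambda$ on $\sigma$ in the theorem of Zhou and Ge reflects a limitation of all coordinatewise gradient flows. We determined its cost up to constants for polynomial ranges of noise levels, and showed that quasi-polynomial ranges rule out polynomial rates.

Our results concern Gaussian data and continuous time. They do not cover finite step sizes or parameters shared between coordinates. It would be interesting to know whether one trainable scalar multiplying the whole linear term removes the cost.

## A Preliminary

**Proof of Lemma 2.** Let $\Phi_j$ be the maximal solution of $\Phi_j'=\nabla f_j(\Phi_j)$ with $\Phi_j(0)=\theta_j(0)$. Put $\psi_j=f_j\circ\Phi_j$, so that $\psi_j'=\|\Phi_j'\|^2\ge0$.

At a finite endpoint of its domain, $\Phi_j$ is unbounded. By Cauchy–Schwarz, $\int\|\Phi_j'\|^2$ diverges there. Thus $\psi_j$ extends continuously by $\pm\infty$.

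Gradient flow reads $\dot\theta_j=\langle X_j,\dot\nu\rangle\nabla f_j(\theta_j)$. The curve $\Phi_j(\langle X_j,\nu(t)\rangle)$ solves the same equation, so it equals $\theta_j(t)$ by uniqueness. Its argument cannot reach an endpoint while $\beta_j$ is finite. ∎

**Proof of Lemma 3.** The increment argument is Schechtman's (2006). Condition on $\xi$. For unit $p,p'$, the vectors $U=X^\top(p+p')/2$ and $V=X^\top(p-p')/2$ are independent. Given $U$, the difference $G(U+V)-G(U-V)$ is an odd, $2$-Lipschitz function of $V$. Gaussian concentration shows that $G(X^\top p)-G(X^\top p')$ has sub-Gaussian norm $O(\|p-p'\|)$.

For such a process, Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation over a set by
$$C\Big(\int_0^\infty\sqrt{\ln\mathcal N(t)}\,dt+x\cdot\operatorname{diam}\Big)$$
with probability at least $1-2e^{-x^2}$, where $\mathcal N$ is the covering number. On a cap of radius $\omega$ about $\bar\xi$, with $x=\sqrt n$, this is $O(\omega\sqrt n)$. Take a union bound over dyadic $\omega\in[1/d,2]$. ∎

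Applying this argument to $G(z)=\|Dz\|$, and using concentration at one point, also gives the following. For any diagonal $D$ determined by $(\xi,g)$, w.h.p.,
$$\big|\|DY^\top p\|-\|D\|_F\big|\lesssim\sqrt n\,\|D\|\qquad\text{for all unit }p\perp\xi. \tag{5}$$

**Proof of Lemma 4.** For nondecreasing $f_j$, define
$$f_j^\pm(x)=Z\int_{1/Z}^{2/Z}\sqrt{f_j(x\pm t)}\,dt .$$
For nonincreasing $f_j$, reverse the shifts. The functions $G^\pm(x)=\|(f_j^\pm(x_j))_j\|$ are $Z$-Lipschitz, and
$$G^-(X^\top p)\le\sqrt U\le G^+(X^\top p).$$
By Lemma 3 and Gaussian concentration, with the stated probability and for all $p$,
$$\Big|G^\pm(X^\top p)-\sqrt{\mathbb EG^\pm(g)^2}\Big|\lesssim\sqrt W .$$

For $|t|\le2/Z$, the density of $N(t,1)$ is at most $e^2$ times that of $N(0,1)$ on $[-Z,Z]$. Its mass outside this interval is at most $1/d$. Hence $\mathbb Ef(g_1+t)\le e^2\,\mathbb Ef(g_1)+1/d$ for every $f$ with values in $[0,1]$. Applying this to $f_j$ and its translates gives
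$$\mathbb EG^+(g)^2\le e^2V+1,\qquad V\le e^2\,\mathbb EG^-(g)^2+1 .$$
The last three displays prove the lemma. ∎

## B Proof for Step 1

**Proof of Lemma 8.** Put $r=\sqrt\varepsilon\,\sigma<1/2$. Reachability and (4) imply $\tau<\infty$.

*A Lipschitz potential.* The function $\Psi(x)=\sum_j\int_0^{x_j}\Delta_j$ is convex on the open box where $\Delta$ is finite. Define
$$F(x')=\sup_{x:\|\Delta(x)\|\le r}\big\{\Psi(x)+\langle\Delta(x),x'-x\rangle\big\}.$$
The index set is nonempty by reachability. Each affine function is $r$-Lipschitz and is at most $\Psi(0)=0$ at the origin. So $F$ is finite and $r$-Lipschitz. It equals $\Psi$ on the index set, which gives
$$F(x')-F(x)\ge\langle\Delta(x),x'-x\rangle\qquad\text{whenever }\|\Delta(x)\|\le r. \tag{6}$$

*The good event.* Let $\mathcal A$ be a geometric grid of ratio $1+d^{-2}$ covering $[\tau/(2\sqrt n),\tau]$. It has at most $d^3$ points. Write $[x]_M$ for clipping to $[-M,M]$, and $x_\pm$ for the positive and negative parts. W.h.p., all of the following hold for all $a\in\mathcal A$:

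- the bounds (1), and $\|g_S\|\le\frac18\sqrt{s\ln d}$;
- Lemma 3 for $G(z)=F(az)/(ar)$ and for $G(z)=\|z-[z]_Z\|$;
- Lemma 4 for each of the monotone families
$$\mathbf 1\{x>\tfrac12\sqrt{\ln d}\},\qquad \frac{([\Delta_j(ax)]_b)_\pm^2}{b^2},\qquad\frac{([x]_Z)_\pm\,([\Delta_j(ax)]_{\eta b})_\pm}{Z\eta b}, \tag{7}$$
where the two signs in the last product agree.

By reachability, we can fix a realization on which these hold and some $\nu$ violates (2). Write $\Delta=\Delta(X^\top\nu)$. Then
$$\|\Delta\|\le r,\qquad\|X\Delta-\xi\|\le r\sqrt n .$$
In particular $\|\xi\|\le3r\sqrt d$, so $\varepsilon\gtrsim n/d$.

*Locating the scale.* By (4) and (1), $\tau\sqrt s\le\|X_S^\top\nu\|\le2\sqrt n\|\nu\|$.

For the first family in (7), we have $V\ge d^{5/6}$ and $W\lesssim d^{2/3}\ln d$. So more than $s$ entries of $X^\top\bar\nu$ exceed $\frac12\sqrt{\ln d}$. One of them lies outside $S$, and (4) gives
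$$\tau/\|\nu\|\ge\tfrac12\sqrt{\ln d}. \tag{8}$$
We may therefore choose $a\in\mathcal A$ with $|\|\nu\|/a-1|\le d^{-2}$. The vector $z=X^\top\nu/a$ satisfies $\|z-X^\top\bar\nu\|\le1/d$.

*Alignment with the noise.* Let $\omega=\|\bar\nu-\bar\xi\|$. By (6),
$$\frac{F(ag)-F(az)}a\ge\langle X\Delta,\bar\xi-\bar\nu\rangle-\frac rd\ge\frac{\|\xi\|\omega^2}2-r\sqrt n\,\omega-\frac rd .$$
By Lemma 3, the left side is $O(r\sqrt n(\omega+1/d))$. Hence $\omega^2\lesssim\sqrt\varepsilon(\omega+1/d)$, and so $\omega\lesssim\sqrt\varepsilon+1/d$.

*Part (i).* We have
$$\frac{\tau\sqrt s}{\|\nu\|}\le\|X_S^\top\bar\nu\|\le\|g_S\|+2\sqrt n\,\omega\le\tfrac18\sqrt{s\ln d}+C\sqrt{n\varepsilon}+\frac{C\sqrt n}d .$$
By (8), the first and last terms on the right together are at most half of the left side. This and (8) prove (i).

It follows that $\varepsilon\gtrsim s\ln(d)/n$. Therefore $\varepsilon\gtrsim\varepsilon_0$ and $\omega\lesssim\sqrt\varepsilon$. At $p=\bar\nu$, the error term in Lemma 4 now satisfies
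$$W\lesssim\varepsilon n\ln d=r^2/b^2 .$$

*Part (ii).* For the second family in (7), with either sign, $U\le\|\Delta\|^2/b^2\le r^2/b^2$. Lemma 4 gives $V\lesssim r^2/b^2$. Summing over the two signs proves (ii).

*Part (iii).* On the one hand,
$$\langle X^\top\bar\nu,\Delta\rangle\ge(1-\omega)\|\xi\|-r\sqrt n\ge\sigma\sqrt n/3 .$$
On the other hand, Lemma 3 and $\|g\|_\infty\le Z$ give $\|X^\top\bar\nu-[z]_Z\|\lesssim\sqrt{n\varepsilon}$. Also $\|\Delta-[\Delta]_{\eta b}\|_1\le r^2/(\eta b)$. Therefore
$$\frac{\sigma\sqrt n}3\le Cr\sqrt{n\varepsilon}+\frac{Zr^2}{\eta b}+\langle[z]_Z,[\Delta]_{\eta b}\rangle .$$
By Lemma 4 for the third family in (7), the last inner product is at most
$$C\sum_j\mathbb E\big[|g_j|\min\{|\Delta_j(ag_j)|,\eta b\}\big]+CZ\eta r^2/b .$$
The three error terms sum to $O(\sigma\sqrt n\,\varepsilon\ln(d)/\eta)$. This is at most $\sigma\sqrt n/6$ when $c_1$ is small, which proves (iii). ∎

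## C Proof for Step 2

**Proof of Lemma 9.** Let $J\subset[0,\infty)$ be an interval and $\rho\in[1/2,1]$. Cauchy–Schwarz with respect to $N(0,\rho^2)$ gives
$$\Big(\mathbb E\big[|g_1|f(g_1)\mathbf 1\{|g_1|\in J\}\big]\Big)^2\le\int_Jx^2\rho^{2k}\exp\Big(-x^2+\frac{x^2}{2\rho^2}\Big)dx. \tag{9}$$

For $J=[0,\sqrt{k/2}]$, take $\rho=1/2$. The integral is at most $k^{3/2}4^{-k}e^{k/2}\lesssim k2^{-k}$.

For $J=[\sqrt{2k},\infty)$, take $\rho=1$. The integral is $O(\sqrt k\,e^{-2k})$.

Split the remaining range into consecutive intervals of length one, the last possibly shorter. On each, take $\rho=\sup J/\sqrt{2k}$. For $x\in J$, write $\rho=(1+t)x/\sqrt{2k}$, where $0\le t\le\sqrt{2/k}$. Since $2\ln(1+t)+(1+t)^{-2}\le1+3t^2$,
$$\rho^{2k}e^{x^2/(2\rho^2)}\le e^{k+6}\,2^{-k}(x^2/k)^k\le e^6\,2^{-k}e^{2x\sqrt k-k}.$$
The last step uses $\ln u\le u-1$ at $u=x/\sqrt k$.

The integrand in (9) is thus at most $2e^6k2^{-k}e^{-(x-\sqrt k)^2}$. Taking square roots and summing over the intervals gives $O(\sqrt{k2^{-k}})$. ∎

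**Proof of Theorem 5.** Use the target of Section 5.1. Suppose, for a contradiction, that all the levels $\sigma_l=2^{-l}$ with $0\le l\le m=\lfloor\log_2R\rfloor$ are $\varepsilon$-reachable.

Take $\eta=1$ in cases (a) and (c), and $\eta=2^{-k}$ in case (b). The hypothesis of Lemma 8 holds when $c$ is small. In case (b), this uses $4^kn\ln(d)/d=o(1)$. The constants below do not depend on $c$.

Case (a) contradicts $\varepsilon\gtrsim\varepsilon_0$ immediately.

*Choosing a level.* In the other cases, let $a_l$ be the scale given by Lemma 8 at $\sigma_l$. Choose $l$ minimizing $a_l2^{l/k}$. If $l>m-k$, then (i) gives
$$\tfrac12R^{1/k}\le2^{l/k}\le\frac{a_0}{a_l}\lesssim\sqrt{\frac{n\varepsilon}{s\ln d}} .$$
This says $\varepsilon\gtrsim A_k$, a contradiction. So $l+k\le m$. Write $\sigma,a,b$ for the quantities at level $l$. By minimality, $a_{l+i}\ge2^{-i/k}a$ for $0\le i\le k$.

For $0<a'\le a''$, monotonicity gives
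$$|\Delta_j(a'x)|\le\max\{|\Delta_j(a''x)|,|\Delta_j(-a''x)|\}.$$
Combining this with (ii) at level $l+i$, we obtain
$$\sum_j\mathbb E\min\{\Delta_j(\rho ag_j)^2,4^{-i}b^2\}\lesssim4^{-i}\varepsilon\sigma^2\qquad(0\le i\le k,\ \ 0<\rho\le2^{-i/k}). \tag{10}$$

*Case (b).* Define $f\ge0$ by
$$f(x)^2=\frac1d\sum_j\min\{\Delta_j(ax)^2,4^{-k}b^2\}.$$
For $\rho\in[1/2,1]$, apply (10) with $i=\lfloor k\log_2(1/\rho)\rfloor$. This gives $\mathbb Ef(\rho g_1)^2\lesssim\rho^{2k}\varepsilon\sigma^2/d$. By (iii), Cauchy–Schwarz over $j$, and Lemma 9,
$$\sigma\sqrt n\lesssim d\,\mathbb E\big[|g_1|f(g_1)\big]\lesssim\sigma\sqrt{d\varepsilon k2^{-k}} .$$
Thus $\varepsilon\gtrsim B_k$, a contradiction.

*Case (c).* Here $k\ge4Z^2$. For $\rho=2^{-i/k}$, Markov's inequality and (10) give
$$\sum_j\mathbb P\big(|\Delta_j(\rho ag_j)|\ge2^{-i}b\big)\lesssim\varepsilon n\ln d .$$
On $[-Z,Z]$, the ratio of the $N(0,1)$ density to the $N(0,\rho^2)$ density is at most $\exp(Z^2(4^{i/k}-1)/2)\le e^{3i/8}$. Since $\mathbb P(|g_1|>Z)\le2/d^2$ and $\varepsilon n\gtrsim1$,
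$$\sum_j\mathbb P\big(|\Delta_j(ag_j)|\ge2^{-i}b\big)\lesssim e^{3i/8}\varepsilon n\ln d .$$

For $x\ge0$, we have
$$\min\{x,b\}\le2^{-k}b+\sum_{i=1}^k2^{-i}b\,\mathbf 1\{x\ge2^{-i}b\}.$$
Because $e^{3/8}<2$ and $d2^{-k}\le1$, it follows that $\sum_j\mathbb E\min\{|\Delta_j(ag_j)|,b\}\lesssim b\varepsilon n\ln d$.

Finally, $d\,\mathbb E[|g_1|\mathbf 1\{|g_1|>Z\}]\le1$. So (iii) gives
$$\sigma\sqrt n\lesssim Zb\,\varepsilon n\ln d=2\varepsilon\sigma\sqrt n\ln d .$$
Thus $\varepsilon\gtrsim1/\ln d$, a contradiction. ∎

## D Proof for Step 3

This appendix proves Theorem 6. We write $\tau=\tau_k$, $A=A_k$ and $B=B_k$.

### D.1 The link

We have $h_k'(\Phi)=\Phi'$. The curve in the proof of Lemma 2 is therefore $(v,w,u)=(\Phi(x),\alpha e^{2\lambda x},\alpha e^{-2\lambda x})$. Every coordinate has the link
$$\psi=\psi^{(0)}+\psi^{(1)},\qquad\psi^{(1)}(x)=2\lambda\alpha^2\sinh(4\lambda x).$$
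The choice of $\lambda$ and $\alpha$ gives
$$0<(\psi^{(1)})'\le\frac\kappa d\ \text{ on }[-\tau,\tau],\qquad \psi(2\tau)-\psi(\tau)\ge\frac\tau2(\psi^{(1)})'\Big(\frac{3\tau}2\Big)\ge\frac{\tau\kappa}{4d}e^{2\lambda\tau}\ge1. \tag{11}$$

The equation for $\nu$ is, up to a time factor, gradient flow on $\sum_j\int_0^{\langle X_j,\nu\rangle}\psi-\langle y,\nu\rangle$. This function is smooth and strongly convex, since $\psi'\ge\kappa$ and $X$ has full row rank almost surely. Hence $\nu(t)$ converges to the unique solution of $X\psi(X^\top\nu)=y$. This solution depends continuously on $y$.

### D.2 A reference point that fits the noise

Stirling's formula gives $\mu_p\asymp(p/e)^{p/2}$ for $p\ge0$, with $0^0=1$. In particular,
$$\mu_{2k}/\mu_{k+1}^2\asymp2^k/k,\qquad\mu_{2p}/\mu_p^2\asymp2^p .$$
We also use $\mu_{p+2}=(p+1)\mu_p$.

Condition on $\xi$ satisfying (1), and define $a>0$ by
$$d\kappa(a+\mu_{k+1}a^k)=\|\xi\| .$$
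The definition of $\kappa$ gives $1\le a\le8R^{1/k}$ and $d\kappa\mu_{k+1}a^k\asymp\sigma\sqrt n$. Put $\Lambda=\sigma\sqrt n/a$.

Let $G_j=\max\{1,|g_j|+k^{-1/2}\}$, and define
$$m_j=3\kappa(aG_j)^k,\qquad\gamma_j=3\kappa k(aG_j)^{k-1},\qquad\gamma_j'=e^{-1}\kappa k(a|g_j|)^{k-1}\mathbf 1\{|g_j|\ge\sqrt k\}.$$
On (1), we have $aG_j\le\tau$. So (11) and $(1-1/k)^{k-1}\ge1/e$ imply
$$|\psi(x)|\le m_j,\qquad\gamma_j'\le\psi'(x)\le\gamma_j\qquad\text{whenever }|x-ag_j|\le a/\sqrt k. \tag{12}$$

**Lemma 10.** *Let $\zeta=X\psi(ag)-\xi$. With high probability:*

1. *$\sum_jm_j^2\lesssim\sigma^2B$ and $n\max_j\gamma_j=o(\Lambda)$;*
2. *$\|Y\operatorname{diag}(\gamma)^{1/2}\|^2\lesssim\Lambda$;*
3. *$\sum_j\gamma_j'\langle X_j,p\rangle^2\gtrsim\Lambda\|p\|^2$ for all $p\in\mathbb R^n$;*
4. *$\|\zeta\|\lesssim\sigma\sqrt{nB}$.*

*Proof.* For $1\le p\le4k$, Minkowski's inequality gives
$$\mathbb EG_j^p\le1+\mu_p\big(1+C/\sqrt{kp}\big)^p\lesssim\mu_p .$$
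Also,
$$\mathbb E\big[|g_1|^{k-1}\mathbf 1\{|g_1|\ge\sqrt k\}\big]=\mu_{k-1}\,\mathbb P(\chi_k^2\ge k)\gtrsim\mu_{k-1}.$$
Chebyshev's inequality now shows that, except with probability $O(4^k/d)$,
$$\sum_jm_j^2\lesssim\sigma^2B,\qquad\sum_j\gamma_j\lesssim\Lambda,\qquad\sum_j\gamma_j'\gtrsim\Lambda .$$
For $c_0$ small, Stirling's formula gives $(Z+1)^{k-1}/\mu_{k-1}\lesssim d^{1/10}$. Hence $\max_j\gamma_j\lesssim\Lambda d^{-9/10}$. This proves part 1, and part 2 then follows from (5).

For part 3, let $D=\operatorname{diag}(\gamma')^{1/2}$ and write $p=p_1\bar\xi+p'$ with $p'\perp\xi$. Then
$$\|DX^\top p\|^2=p_1^2\|Dg\|^2+\|DY^\top p'\|^2+2p_1\langle YD^2g,p'\rangle .$$
We have $\|Dg\|^2\ge\sum_j\gamma_j'\gtrsim\Lambda$, and (5) gives $\|DY^\top p'\|^2\gtrsim\Lambda\|p'\|^2$. Since $Y$ is independent of $g$, w.h.p.
$$\|YD^2g\|\le2\sqrt n\,\|D\|\,\|Dg\|=o(\sqrt\Lambda)\,\|Dg\| .$$
The cross term is therefore $o(1)$ times the sum of the other two.

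For part 4, the component of $\zeta$ orthogonal to $\xi$ is $Y\psi(ag)$. W.h.p. its norm is at most $2\sqrt n\|\psi(ag)\|\lesssim\sigma\sqrt{nB}$. The component along $\bar\xi$ is
$$\big(\langle g,\psi^{(0)}(ag)\rangle-\|\xi\|\big)+\langle g,\psi^{(1)}(ag)\rangle .$$
The first term has mean zero and variance $O(d\kappa^2a^{2k}\mu_{2k+2})=O(k\sigma^2B)$. Its absolute value is thus at most $\sigma\sqrt{nB}$, except with probability $O(k/n)$. By (11), the second term is $O(\kappa a)=O(\sigma\sqrt n/d)$, which is also $O(\sigma\sqrt{nB})$. ∎

### D.3 Moving to the true labels

**Proof of Theorem 6.** Assume (1) and the conclusions of Lemma 10. For $q\in[0,1]$, let $\nu_q$ solve
$$X\psi(X^\top\nu_q)=X\psi(ag)+q(X\beta^*-\zeta).$$
This path is continuous. It starts at $\nu_0=a\bar\xi$, and $\nu_1$ is the limit of gradient flow. Define
$$\omega=\|\nu_q-\nu_0\|/a,\qquad\delta=X^\top(\nu_q-\nu_0),\qquad H=\psi(X^\top\nu_q)-\psi(ag)-q\beta^* .$$
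Then $XH=-q\zeta$.

Suppose that $\omega\le\omega_1:=c_2/\sqrt{k\ln d}$, where $c_2$ is a small universal constant. Let
$$T=\operatorname{supp}(\beta^*)\cup\{j:|\delta_j|>a/\sqrt k\}.$$
If the second set contained $N/2$ indices, (1) would give $Na^2/(2k)\le4na^2\omega_1^2$. This is false for small $c_2$. Hence $|T|\le N$.

*Coordinates outside $T$.* Put
$$E=\frac1{a^2\Lambda}\sum_{j\notin T}H_j\delta_j .$$
For $j\notin T$, (12) gives $H_j\delta_j\ge\gamma_j'\delta_j^2$ and $H_j^2\le\gamma_jH_j\delta_j$. Moreover,
$$\sum_{j\in T}\gamma_j'\delta_j^2\le4na^2\omega^2\max_j\gamma_j=o(\Lambda)\,a^2\omega^2 .$$
Parts 3 and 2 of Lemma 10 therefore give, respectively,
$$\omega^2\lesssim E,\qquad\|YH_{T^c}\|^2\lesssim\Lambda\sum_{j\notin T}H_j^2/\gamma_j\le\sigma^2nE. \tag{13}$$

*Coordinates in $T$.* By (1), (13) and $\|YH\|\le\|\zeta\|$,
$$\|H_T\|\le\frac2{\sqrt n}\big(\|\zeta\|+\|YH_{T^c}\|\big)\lesssim\sigma(\sqrt B+\sqrt E). \tag{14}$$

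*Closing the estimate.* We have
$$\langle H,\delta\rangle=-q\langle\zeta,\nu_q-\nu_0\rangle\le a\omega\|\zeta\| .$$
Off the support of $\beta^*$, monotonicity gives $H_j\delta_j\ge0$. On the support, (11) gives $H_j\delta_j\ge0$ if $|\langle X_j,\nu_q\rangle|\ge2\tau$, and otherwise $|\delta_j|\le3\tau$. Thus
$$a^2\Lambda E\le a\omega\|\zeta\|+3\tau\sqrt s\,\|H_T\| .$$
Now $a^2\Lambda=a\sigma\sqrt n$, $a\ge1$ and $\tau\sqrt{s/n}\asymp\sqrt A$. Using (13) and (14),
$$E\lesssim\sqrt{EB}+\sqrt A\,(\sqrt B+\sqrt E),$$
and hence $E\lesssim A+B$.

We have shown that $\omega\le\omega_1$ implies $\omega\le C\sqrt{A+B}$. The hypotheses on $A$ and $k$ make this at most $\omega_1/2$. Since $\omega=0$ at $q=0$, continuity gives $\omega\le\omega_1/2$ for all $q\in[0,1]$.

At $q=1$, the error $\beta-\beta^*$ equals $H+\psi(ag)$ on $T$. Outside $T$, its $j$th entry is at most $m_j$ in absolute value. Therefore
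$$\|\beta-\beta^*\|\le\|H_T\|+\Big(\sum_jm_j^2\Big)^{1/2}\lesssim\sigma\sqrt{A+B}.\qquad∎$$

## E Proof of Corollary 7

Let $M=\min_{k\ge1}(A_k+B_k)$, and let $k_0$ be the largest odd integer at most $c_0\ln d$. The sequence $A_k$ is nonincreasing, and $B_k\le B_{k+1}\le2B_k$. For $R\le d^K$, we also have $A_{k_0}\lesssim_Ks\ln(d)/n$.

*Upper bound.* These facts show that the minimum of $A_k+B_k$ over odd $k\le k_0$ is $O_K(M)$. This minimum is also at most $A_{k_0}+B_{k_0}=O_K(\ln^{-3}d)$. So Theorem 6 applies to the minimizer.

*Lower bound.* If $A_k>B_k$ for all $k\le k_0$, then $M\le2A_{k_0}\lesssim_K\varepsilon_0$, and we use Theorem 5(a). Otherwise, let $k$ be the first index with $A_k\le B_k$. If $k=1$, then $M\le4n/d$, and we again use (a). If $k\ge2$, then
$$M\le2B_k\le4B_{k-1}=4\min\{A_{k-1},B_{k-1}\},$$
and we use (b).

*Item 1.* Up to polylogarithmic factors, $M/\varepsilon_0$ equals $\min_k(R^{2/k}+2^k/k)$. The two terms balance at $k=(1+o(1))\sqrt{2\log_2R}$, which gives the stated value.

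*Item 2.* If $n<d^{-\gamma}\sqrt{sd}$, take $k=\lceil\gamma\log_2d\rceil$. If $n>d^\gamma\sqrt{sd}$, take $k=\lceil2K/\gamma\rceil$. In both cases $A_k+B_k\lesssim_{K,\gamma}\varepsilon_0$. The reverse bound is Theorem 5(a).

*Item 3.* For $k=\lceil16\ln d\rceil$, we have $R^{2/k}\ge n$, so $A_k\ge1$. Apply Theorem 5(c). ∎
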